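# When Does a Guided Local Quantile Estimator Return Its Guide Exactly?

Claude

*Autonomous unpublished manuscript*

---

A guided local polynomial quantile estimator fits a parametric model and then corrects it by kernel smoothing. We ask when the correction is exactly zero. This can happen because a regression quantile interpolates some observations, and these act on the local fit as an $L_1$ penalty. We consider iid data with regular design and conditional densities, a polynomial guide of degree $d$ that approximates the quantile curve well enough, and a bandwidth $h\to0$ with $dh\to\infty$ and $d^2\log^4n=o(n)$. A transition occurs at $(dh)^{2\nu+3}\asymp nh$, where $\nu$ is the order to which the kernel vanishes at the ends of its support. Below it, the probability of a zero correction tends to zero. At the transition, when the lack of fit is negligible, the rescaled correction converges to a thresholded Gaussian vector whose atom at zero is explicit and free of the error distribution. A logarithmic factor above it, and for continuous kernels, the two curves coincide on any fixed interior interval with probability tending to one. For a twice continuously differentiable curve, the Epanechnikov kernel and $h\asymp n^{-1/5}$, the critical degree is of order $n^{9/25}$.

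KEY WORDS: Parametric guide; Phase transition; Regression rank scores; Soft thresholding.

---

## 1. INTRODUCTION

A guided smoother divides the work between two fits. A global model supplies the shape of the curve, and a kernel fit repairs it where the data disagree. El Ghouch and Genton (2009) developed this method for conditional quantiles, with the aim that the local step should act only where the model fails. Under quadratic loss that aim can be met only approximately, because a local fit almost surely changes the answer. We show that under the check loss the local step can do nothing at all, and we determine when.

### 1.1 Parametric Guides in Kernel Smoothing

Guides were studied by Hjort and Glad (1995) for densities, by Glad (1998) for means, and by Fan, Wu, and Feng (2009) for quasi-likelihood. Su and Ullah (2008) used a nonparametric first stage for quantiles. In the theory of parametric guides, the dimension is fixed and the fitted guide is asymptotically replaced by its deterministic limit.

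In practice the dimension need not be small. El Ghouch and Genton select polynomial degrees up to 20 from 100 observations. Growing degrees are also standard in series quantile regression (Belloni et al. 2019). The effect studied here is lost when the fitted guide is replaced by a deterministic one.

### 1.2 Interpolated Observations in Quantile Regression

A polynomial regression quantile of degree $d$ passes through $d+1$ observations, which we call *contacts*. Koenker and Bassett (1978) derived its exact density by summing over the possible contacts. In fixed dimension, Portnoy (2012) turned that formula into a normal approximation, and Knight (2008) found the limiting law of the contacts' design points. Gibbs, Cherian, and Candès (2025) studied the coverage bias of quantile regression through its dual variables.

Our question concerns what the contacts do to a second fit on the same sample. A kernel window contains about $dh$ of them, and each resists movement in either direction. The other observations, about $nh$ in number, exert a force that the pilot has already largely cancelled. What remains comes from the ends of the kernel's support and has order $(nh)^{1/2}(dh)^{-\nu-1/2}$. Comparing this with $dh$ gives the transition. The limit law resembles that of the lasso (Knight and Fu 2000), although no penalty has been imposed. We know of no earlier description of this effect.

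Section 2 gives an exact criterion for a zero correction. Section 3 states the limit theorems, and Section 4 works out their consequences for degree and bandwidth. Proofs of the theorems are in the Appendix.

## 2. THE LOCAL CORRECTION

Let $(X_i,Y_i)$, $i\le n$, be iid with a joint density and $X_i\in[-1,1]$. Fix $\tau\in(0,1)$ and put $\psi(v)=\tau-I(v<0)$ and $\varphi(v)=v\psi(v)$. The conditional $\tau$-quantile function is $Q$. Let $\mathcal P_d$ be the polynomials of degree at most $d\geq1$, and let $D=d+1<n$. The pilot $\hat q$ minimizes $\sum_i\varphi(Y_i-q(X_i))$ over $\mathcal P_d$, and its residuals are $\hat\epsilon_i=Y_i-\hat q(X_i)$.

Fix an order $p\ge0$ and a point $x\in(-1,1)$. Write $\mathbf V(v)=(1,v,\dots,v^p)^T$, and let $K_i$ and $\mathbf V_i$ be the values of the kernel $K$ and of $\mathbf V$ at $(X_i-x)/h$. The guided estimator $\hat{\boldsymbol\beta}$ of El Ghouch and Genton (2009, eq. 3) can be written as
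$$\hat\beta_j=\hat q^{(j)}(x)/j!+h^{-j}\hat c_j,\qquad j=0,\dots,p,$$
where the *correction* $\hat{\mathbf c}$ minimizes
$$L(\mathbf c)=\sum_{i=1}^nK_i\,\varphi(\hat\epsilon_i-\mathbf c^T\mathbf V_i).$$
We say that the estimator is *locked at $x$* if $\mathbf 0$ is the unique minimizer. The estimates of the curve and its first $p$ derivatives are then those of the guide.

Almost surely the pilot is unique, its set $B$ of contacts has $D$ elements, and there are $U_i\in(0,1)$, $i\in B$, such that
$$\sum_{i=1}^na_i\,q(X_i)=0\quad(q\in\mathcal P_d),\qquad a_i=\begin{cases}\psi(\hat\epsilon_i),&i\notin B,\\ \tau-U_i,&i\in B.\end{cases}\tag{1}$$
This is the optimality condition of Koenker and Bassett (1978), and the $a_i$ are centered regression rank scores (Gutenbrunner and Jurečková 1992). The values $U_i=0,1$ have probability zero: for each fixed $B$ and sign pattern, (1) makes $U_i$ a nonconstant polynomial in any $X_j$ with $j\notin B$. This strictness also gives uniqueness.

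With $v_i=\mathbf c^T\mathbf V_i$ and $v_\pm=\max(\pm v,0)$, define
$$\mathbf S=\sum_{i=1}^na_iK_i\mathbf V_i,\qquad \Psi(\mathbf c)=\sum_{i\in B}K_i\{(1-U_i)(v_i)_++U_i(v_i)_-\},$$
$$G(\mathbf c)=\sum_{i\notin B}K_i\,|v_i-\hat\epsilon_i|\,I(\hat\epsilon_i\text{ lies between }0\text{ and }v_i).$$
A term-by-term check, as in the identity of Knight (1998), gives
$$L(\mathbf c)-L(\mathbf 0)=-\mathbf c^T\mathbf S+\Psi(\mathbf c)+G(\mathbf c).\tag{2}$$
Since $L$ is convex, $\Psi$ is positively homogeneous, and $G$ vanishes near $\mathbf 0$, we obtain the following criterion.

*Proposition 1.* Almost surely, the estimator is locked at $x$ if and only if $\mathbf z^T\mathbf S<\Psi(\mathbf z)$ for every $\mathbf z\ne\mathbf 0$.

*Remark 1.* Both the check loss and the reuse of the sample matter. A pilot fitted to an independent sample leaves no zero residuals, so it never locks. If both stages use least squares, the correction is almost surely nonzero once some $K_i$ is positive and more than $d$ of them vanish.

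## 3. ASYMPTOTIC THEORY

We use $y$ for a generic design point. Let $f_0$ be the design density, and let $f_y$ and $F_y$ be the density and distribution function of $Y$ given $X=y$. Put
$$w(y)=f_0(y)f_y(Q(y)),\qquad \sigma^2=\tau(1-\tau),\qquad \eta_d=\inf_{q\in\mathcal P_d}\|Q-q\|_\infty .$$
The sequences $d=d_n$ and $h=h_n$ are deterministic.

*Assumptions (A).*

(A1) $f_0$ and $w$ are continuous and positive on $[-1,1]$.

(A2) On a fixed neighborhood of $0$, the map $v\mapsto f_y(Q(y)+v)$ has two derivatives, bounded uniformly in $y$.

(A3) $K$ is a symmetric density, positive on $(-1,1)$ and zero outside $[-1,1]$. For an integer $\nu\ge0$, its restriction to $[-1,1]$ is $C^{\nu+2}$ and $K(v)\sim\kappa(1-v)^\nu/\nu!$ as $v\uparrow1$, with $\kappa>0$.

(A4) $h\to0$, $dh\to\infty$, $d^2\log^4n/n\to0$, and $nd^2\eta_d^4\to0$.

The uniform, Epanechnikov and biweight kernels have $(\nu,\kappa)=(0,1/2)$, $(1,3/2)$ and $(2,15/2)$. The guide need not be correct: the last condition in (A4) holds for every $Q\in C^2[-1,1]$ when $d/n^{1/6}\to\infty$.

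Let $q^\circ$ be the $L^2(w)$ projection of $Q$ onto $\mathcal P_d$, and put $e=Q-q^\circ$ and $\mathbf k(y)=(K\mathbf V)((y-x)/h)$. Define
$$N_n=\frac{dh}{\pi\sqrt{1-x^2}},\qquad s_n^2=\frac{\pi\kappa^2\sigma^2f_0(x)\,nh}{(2\nu+1)(\pi N_n)^{2\nu+3}},\qquad \boldsymbol\mu_n=\frac n{N_n}\int w\,e\,\mathbf k .\tag{3}$$
The window contains about $2N_n$ contacts. Relative to $N_n$, the quantity $s_n$ measures the noise in $\mathbf S$, and $\boldsymbol\mu_n$ measures the local lack of fit. Finally, set
$$\boldsymbol\Lambda=\int K\mathbf V\mathbf V^T,\qquad \boldsymbol\Omega=\mathbf V(1)\mathbf V(1)^T+\mathbf V(-1)\mathbf V(-1)^T,$$
$$\Psi_\infty(\mathbf z)=\frac12\int K|\mathbf z^T\mathbf V|,\qquad \mathcal Z=\{\mathbf a:\mathbf z^T\mathbf a\le\Psi_\infty(\mathbf z)\text{ for all }\mathbf z\}.$$
The set $\mathcal Z$ is a symmetric convex body depending only on $K$ and $p$.

*Theorem 1.* Let Assumptions (A) hold and fix $x\in(-1,1)$.

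(a) If $s_n\to\infty$, then $P(\text{locked at }x)\to0$.

(b) Suppose $s_n\to s<\infty$ and $\boldsymbol\mu_n\to\boldsymbol\mu$, and let $\mathbf W\sim\mathcal N(\boldsymbol\mu,s^2\boldsymbol\Omega)$. Then
$$\frac{nh\,w(x)}{N_n}\,\hat{\mathbf c}\ \xrightarrow{\mathcal L}\ \arg\min_{\mathbf z}\Big\{\tfrac12\mathbf z^T\boldsymbol\Lambda\mathbf z-\mathbf z^T\mathbf W+\Psi_\infty(\mathbf z)\Big\}.$$
If $P(\mathbf W\in\partial\mathcal Z)=0$, which holds when $\boldsymbol\mu=\mathbf 0$, then
$$P(\text{locked at }x)\to P(\mathbf W\in\mathcal Z).$$

(c) $|\boldsymbol\mu_n|=O(\sqrt n\,\eta_d\,s_n)$. In particular, if $n\eta_d^2=O(1)$ and $s_n\to0$, then $P(\text{locked at }x)\to1$.

The estimator thus performs a lack-of-fit test that its user did not request. It keeps the guide when the normalized score falls in the acceptance region, asymptotically $\mathcal Z$, and otherwise makes a shrunken correction. When $\boldsymbol\mu=\mathbf 0$, the limiting probability of locking does not involve the error distribution, even under heteroscedasticity.

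Slightly above the transition, locking extends to the whole curve.

*Theorem 2.* Let Assumptions (A) hold with $\nu\ge1$. Suppose that $n\eta_d^2=O(\log n)$ and
$$\frac{(dh)^{2\nu+3}}{nh\log n}\to\infty .$$
Then, for every compact interval $\mathcal I\subset(-1,1)$,
$$P(\text{locked at every }x\in\mathcal I)\to1 .$$

By Theorem 1, at most the logarithm in this growth condition could be removed.

*Remark 2.* In Theorem 1(b) the correction has order $d/n$. By Lemma 3 below, $\hat q(x)$ is approximately normal with standard deviation of order $(d/n)^{1/2}$. Removing the atom would therefore not improve first-order accuracy. It also follows that intervals of width $O_p((nh)^{-1/2})$ around $\hat\beta_0$, as suggested by fixed-degree theory, have coverage tending to zero in this regime.

*Remark 3.* The theorems do not cover dependent data, a data-driven degree or bandwidth, or bounded $dh$.

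## 4. DEGREE AND BANDWIDTH

When $\boldsymbol\mu=\mathbf 0$, the transition lies at
$$d\asymp h^{-1}(nh)^{1/(2\nu+3)}.$$
Kernels that vanish to higher order therefore lock at lower degrees. For $h\asymp n^{-1/5}$, the critical degrees for the uniform, Epanechnikov and biweight kernels have orders $n^{7/15}$, $n^{9/25}$ and $n^{11/35}$. All three satisfy (A4) for $Q\in C^2[-1,1]$. Jackson's bound $\eta_d=O(d^{-2})$ and the two theorems give the following for the local linear fit.

*Corollary 1.* Assume (A1), (A2) and $Q\in C^2[-1,1]$. Take $p=1$, the Epanechnikov kernel, $h=h_0n^{-1/5}$, and $d$ with $d/n^{1/5}\to\infty$ and $d^2\log^4n/n\to0$.

If $d/n^{9/25}\to\vartheta$, the probability of locking at $x$ tends to $0$ for $\vartheta=0$ and to $1$ for $\vartheta=\infty$. For $0<\vartheta<\infty$, it tends to the $\mathcal N(\mathbf 0,2s^2\mathbf I_2)$ measure of
$$\mathcal Z=\Big\{\Big(\frac{3v-v^3}4,\;b\Big):|v|\le1,\ |b|\le\frac3{16}(1-v^2)^2\Big\},$$
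where
$$s^2=\frac{3\pi\sigma^2f_0(x)(1-x^2)^{5/2}}{4\vartheta^5h_0^4}.$$
If $d/(n^{9/25}\log^{1/5}n)\to\infty$, the guided curve equals the guide on any fixed compact subinterval of $(-1,1)$ with probability tending to one.

The boundary of $\mathcal Z$ is obtained by evaluating $\pm\frac12\int K(u)\operatorname{sgn}(u-v)\mathbf V(u)\,du$.

For $p=0$ and $\boldsymbol\mu=\mathbf 0$, the limit in Theorem 1 is the soft-thresholded variable $\operatorname{sgn}(W)(|W|-\frac12)_+$. The limiting probability of locking is $2\Phi(1/(2\sqrt2\,s))-1$. For the median, the uniform design and the Epanechnikov kernel, this expression equals one half when $2N_n\approx0.65(nh)^{1/5}$. It thus balances about 4 contacts against $10^4$ observations in the window, and about 10 against $10^6$. These figures evaluate the limit formula and are not finite-sample guarantees.

## APPENDIX

### A.1 Proof of Theorem 1

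We need the law of the local score together with that of the contacts. We obtain it from the Koenker–Bassett density formula, adding a small perturbation as Portnoy (2012) does, and then use exponential tilting and Fourier inversion. The use of Poincaré inequalities near the saddlepoint parallels Katsevich (2025), whose Fourier decay condition is unavailable here.

**Notation.** Constants $c,C>0$ and bounded functions $\chi$ may change between occurrences. Norms $\|\cdot\|_j$ refer to Lebesgue measure on $[-1,1]$, and $m=n-D$.

Let $Z=(Z_0,\dots,Z_d)^T$, with $Z_0=1$, be the orthonormal polynomials for $f_0$. Identify $t\in\mathbb R^D$ with the polynomial $t^TZ$, so that $|t|\asymp\|t\|_2$. Write $\bar t=(t_1,\dots,t_d)$, $\ell=|Z|^2$ and $J=\int wZZ^T$. The eigenvalues of $J$ lie in $[c,C]$.

Since $\ell(y)=\max_{|t|=1}t(y)^2$, the standard bounds on Legendre polynomials (Szegő 1975, sec. 7.3) give $\ell(y)\le C\min\{D^2,D(1-y^2)^{-1/2}\}$. Hence
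$$\|\ell\|_2^2\le CD^2\log D=o(n),\qquad\|t\|_\infty\le CD|t|,\qquad\|t\|_\infty^4\le CD^2\|t\|_4^4,\tag{A.1}$$
the last by applying the second bound to $t^2$. Also $\|e\|_2\le C\eta_d$ and $\|e\|_\infty\le CD\eta_d$, so (A4) gives
$$\|e\|_\infty\to0,\qquad n\|e\|_4^4\to0,\qquad\int|e|\ell\to0.\tag{A.2}$$

Let $v_1,v_2,v_3\in\mathcal P_d$ be jointly Gaussian and centered, each with covariance at most $CI/n$. For nonrandom $\chi$,
$$n\|v_1\|_4^4,\quad\|v_1\|_\infty,\quad n\!\int\!\chi v_1v_2v_3,\quad n\!\int\!\chi ev_1v_2,\quad n\!\int\!\chi e^2v_1\quad\text{are }o_p(1).\tag{A.3}$$
The first has mean at most $C\|\ell\|_2^2/n$, and the second follows from (A.1). The third has mean zero and, by the Gaussian Poincaré inequality, variance at most $Cn\sum_jE\|v_j\|_4^4$. The last two follow from (A.2) by first and second moments.

For $\mathbf x\in[-1,1]^D$, let $Z_{\mathbf x}$ have rows $Z(x_i)^T$. Let $\mathbb D$ be the law with density
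$$\det(Z_{\mathbf x})^2\prod_iw(x_i)\big/(D!\det J).$$
This is a projection determinantal process with intensity $\iota=wZ^TJ^{-1}Z\le C\ell$. We use the following standard properties (Hough et al. 2006):

- $\operatorname{Var}\sum_iF(x_i)\le\int F^2\iota$.
- Its correlation functions are bounded by products of $\iota$.
- The number of its points in an interval is distributed as a sum of independent Bernoulli variables.

Since $w$ is continuous and positive, $\iota(y)/D\to1/(\pi\sqrt{1-y^2})$ uniformly on compact subsets of $(-1,1)$ (Máté, Nevai, and Totik 1991; Lubinsky 2009).

Let $\upsilon$ be the law on $(0,1)^D$ under which $U_1,\dots,U_d$ are iid uniform and $\sum_iU_i\equiv n\tau\pmod1$. Any $d$ coordinates are then iid uniform. Under $\mathbb D\otimes\upsilon$, the variance bound and Bessel's inequality give
$$E\Big|\sum_i\chi(x_i)Z(x_i)\Big|^2+E\Big|\sum_i(\tau-U_i)Z(x_i)\Big|^2\le C\|\ell\|_2^2=o(n).\tag{A.4}$$

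Let $\mathbf r$ be $\mathbf k$ minus its Chebyshev partial sum of degree $d$, and put $\gamma_n=h^{-\nu}d^{-\nu-1/2}$. By (1),
$$\mathbf S=\sum_ia_i\,\mathbf r(X_i).$$

*Lemma 1.* Uniformly for $x$ in compact subsets of $(-1,1)$, we have $\|\mathbf r\|_2\le C\gamma_n$ and $\|\mathbf r\|_\infty\le C\sqrt d\,\gamma_n$. For fixed $x$, we have $N_ns_n\asymp\sqrt n\,\gamma_n$,
$$\frac{n\sigma^2}{N_n^2s_n^2}\int f_0\,\mathbf r\mathbf r^T\to\boldsymbol\Omega,\qquad\text{and}\qquad\sup_{|t|=1}\Big|\int v\,t\,\mathbf r\Big|=o(\gamma_n)$$
for every continuous function $v$.

*Proof.* Put $y=\cos\theta$ and $\theta_\pm=\arccos(x\pm h)$. The function $\mathbf k(\cos\theta)$ is supported between $\theta_+$ and $\theta_-$, where its $j$th derivative is $O(h^{-j})$ for $j\le\nu+2$. Integrating by parts $\nu+2$ times shows that its cosine coefficients, for $l\ge d$, are
$$\mathbf b_l=\frac{2\kappa}{\pi h^{\nu}l^{\nu+1}}\Big\{\sum_\pm\sin^\nu\theta_\pm\cos(l\theta_\pm+\phi_\pm)\mathbf V(\pm1)+O\big((lh)^{-1}\big)\Big\},$$
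with phases $\phi_\pm$ free of $l$. This gives the $L^2$ bound, and the uniform bound when $\nu\ge1$. For $\nu=0$, the uniform bound holds because $\mathbf k$ has uniformly bounded variation.

Parseval's identity gives $\int_0^\pi\mathbf r\mathbf r^Td\theta=\frac\pi2\sum_{l>d}\mathbf b_l\mathbf b_l^T$. The oscillating terms in this sum have frequencies at distance at least $ch$ from $2\pi\mathbb Z$. By Abel summation they contribute $O(\gamma_n^2/(dh))$. Thus
$$\gamma_n^{-2}\int_0^\pi\mathbf r\mathbf r^Td\theta\to\frac{\kappa^2(1-x^2)^\nu}{\pi(2\nu+1)}\boldsymbol\Omega.\tag{A.5}$$

For $l\ge d+2$, the coefficients of $(y-x)\mathbf r$ are those of $(y-x)\mathbf k$, which are $O(h^{1-\nu}l^{-\nu-1})$. Its only other nonzero coefficients have indices $d$ and $d+1$, and are $O(\gamma_n/\sqrt d)$. Therefore
$$\int_0^\pi v_0^2|\mathbf r|^2d\theta=o(\gamma_n^2)$$
for $v_0=y-x$, and hence for every continuous $v_0$ vanishing at $x$. With (A.5), (3) and $dy=\sin\theta\,d\theta$, this proves the covariance limit.

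Finally, write $v=a\sqrt{1-y^2}+v_0$ with $v_0(x)=0$. The contribution of $v_0$ is $o(\gamma_n)$. The other contribution is $a\int_0^\pi(1-y^2)t\,\mathbf r\,d\theta$. Here $(1-y^2)t$ has degree at most $d+2$ and bounded $L^2(d\theta)$ norm. The integral is therefore $O(|\mathbf b_{d+1}|+|\mathbf b_{d+2}|)=o(\gamma_n)$. ∎

The next lemma controls the Fourier integral. For a function $\tilde w$ with $c\le\tilde w\le C$, put
$$\Sigma=\int\tilde wZZ^T,\qquad\Gamma=\mathcal N(0,(m\Sigma)^{-1}),\qquad I_0=(2\pi/m)^{D/2}(\det\Sigma)^{-1/2},$$
and let $\mathcal T=\{t:|t_0|\le\pi\}$.

*Lemma 2.* Uniformly over such $\tilde w$, real functions $r$ with $\|r\|_\infty\le1/8$ and $n\|r\|_2^2\le C$, and Borel sets $A\subset\mathcal T$,
$$\int_A\exp\Big\{-m\int\tilde w\,(1-\cos(t+r))-\frac{|\bar t|^2}{2n^2}\Big\}dt\le\{C\,\Gamma(A)^{1/2}+o(1)\}I_0 .$$

*Proof.* Define $\rho$ by $\rho(0)=\rho'(0)=0$ and $\rho''(v)=\cos\min(|v|,1)$. Then $\rho=1-\cos$ on $[-1,1]$, $\frac12\le\rho''\le1$, and $0\le v^2/2-\rho(v)\le v^4/24$. Put
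$$H(v)=m\int\tilde w\rho(v),\qquad H_0(v)=\frac m2\int\tilde wv^2,\qquad I_1=\int e^{-H(t)}dt\ge I_0 .$$

The density $e^{-H}/I_1$ is symmetric, and $\nabla^2H\ge cnI$. It therefore satisfies a Poincaré inequality with constant $C/n$ (Brascamp and Lieb 1976). Applying this to $t(y)$ and $t(y)^2$ gives $E\,t(y)^4\le C\ell(y)^2/n^2$. By Jensen's inequality, $\log(I_1/I_0)\le E(H_0-H)\to0$. Consequently
$$\int_Ae^{-H(t)}dt\le\{\Gamma(A)+o(1)\}I_0.\tag{A.6}$$
For any bounded $\chi$, the map $a\mapsto\int e^{-H(t+a\chi)}dt$ is even and log-concave, because marginals of log-concave functions are log-concave (Prékopa 1973). Hence
$$\int e^{-H(t+\chi)}dt\le I_1.\tag{A.7}$$

The region $|t|>n^2$ contributes at most $2\pi e^{-n^2/16}(4\pi n^2)^{d/2}=o(I_0)$. Elsewhere $\|t\|_\infty\le n^3$. Divide $[-1,1]$ into $D^2$ equal closed cells, and call a cell *bad* if $\operatorname{dist}(t(y),2\pi\mathbb Z)>1/2$ somewhere on it.

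If no cell is bad, then $t\in\mathcal T$ forces $\|t\|_\infty\le1/2$, and the integrand is at most $e^{-H(t+r)}$. Since $\rho''\le1$, we have $2H(t+r)\ge H(t)+H(t+2r)-C$. The Cauchy–Schwarz inequality, (A.6) and (A.7) give the required bound on this region.

We handle the remaining $t$ by a counting argument of Peierls type. Put $k=\lceil\log n\rceil$. Rescale a bad cell to $[-1,1]$, and call the rescaled polynomial $P$. By Markov's polynomial inequality, all derivatives of $P$ are bounded by $n^3$. Its Taylor polynomial $P_k$ of degree $k$ therefore approximates $P$, and $P_k'$ approximates $P'$, within $1/(2n)$. If $a$ is the oscillation of $P$, Markov's inequality for $P_k$ gives $\|P'\|_\infty\le2k^2(a+1)$.

Let $O=\{v:\operatorname{dist}(v,2\pi\mathbb Z)\ge1/4\}$. If $a\le1/4$, the whole cell maps into $O$. Otherwise the range of $P$ meets $O$ in measure at least $c(a+1)$. In either case, a fraction at least $c/k^2$ of the cell maps into $O$. Each bad cell thus contributes at least $cn/(D^2k^2)$ to $m\int\tilde w(1-\cos(t+r))$.

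Suppose there are $b\ge1$ bad cells. Define a function $\chi$ as follows:

- On a bad cell, $\chi$ is $-P_k$ with its coefficients rounded to multiples of $n^{-2}$. Thus $|t+\chi|\le1/n$ there.
- On a maximal run of other cells, $t$ stays within $1/2$ of a single $2\pi j$, and $\chi=r-2\pi j$.

Then
$$m\int\tilde w(1-\cos(t+r))\ge H(t+\chi)-1+cbn/(D^2k^2).$$
There are at most $D^{2b}(3n^5)^{(k+1)b}(3n^3)^{b+1}\le e^{Cbk^2}$ possible functions $\chi$. By (A.7), the total contribution is at most
$$I_1\sum_{b\ge1}\exp\{1+b(Ck^2-cn/(D^2k^2))\}=o(I_0),$$
where we used (A4). ∎

Now let $\xi=(0,\zeta/n)$, with $\zeta\sim\mathcal N(0,I_d)$ independent of the data. For any index set $B$ of size $D$, let $q_B$ interpolate its observations, and put $\psi_j=\psi(Y_j-q_B(X_j))$. Define $T$ and $U^\xi$ by
$$T=\xi+\sum_{j\notin B}\psi_jZ(X_j)=-\sum_{i\in B}(\tau-U_i^\xi)Z(X_i).$$
Let $\mathcal E_B$ be the event that $U^\xi\in(0,1)^D$. On this event, $q_B$ uniquely minimizes $\sum_i\varphi(Y_i-q(X_i))-\xi^Tq$. The events $\mathcal E_B$ are therefore almost surely disjoint. On their union $\mathcal E$, define
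$$\Xi=(q_B-q^\circ,\ (X_i)_{i\in B},\ U^\xi).$$
Its reference law is
$$\mathbb Q=\mathcal N(0,\sigma^2J^{-2}/n)\otimes\mathbb D\otimes\upsilon .$$
For a bounded complex function $r$, let $R_r$ be the density, with respect to $\mathbb Q$, of the measure
$$A\mapsto E\Big[\exp\Big\{\mathrm i\sum_{j\notin B}\psi_jr(X_j)\Big\};\ \mathcal E,\ \Xi\in A\Big].$$

*Lemma 3.* Let real functions $r=r_n$ satisfy $\|r\|_\infty\to0$, $n\|r\|_2^2=O(1)$, and $|\int f_0rZ|+|\int wrZ|=o(n^{-1/2})$. Then $R_r-\theta_n\to0$ in $L^1(\mathbb Q)$, where
$$\theta_n=\exp\Big\{\mathrm in\int wer-\frac{n\sigma^2}2\int f_0r^2\Big\}.$$
In particular, $P(\mathcal E)\to1$, and the total variation distance between the law of $\Xi$ and $\mathbb Q$ tends to zero. With probability tending to one $q_B=\hat q$, and $\max_i|U_i-U_i^\xi|=O_p(D/n)$.

*Proof. Step 1: the exact density.* Write $(u,\mathbf x,U)$ for a value of $\Xi$, and put
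$$q=q^\circ+u,\qquad\delta=q-Q=u-e,\qquad\lambda=Ju/\sigma^2,\qquad T^*=-\sum_i(\tau-U_i)Z(x_i).$$
For fixed $q$, the vector $T$ is $\xi$ plus a sum of $m$ iid copies of $\psi Z(X)$, where $\psi=\psi(Y-q(X))$. Let $p_r$ be the density of $E[e^{\mathrm i\sum_j\psi_jr(X_j)};T\in\cdot\,]$, with respect to counting measure on $m\tau+\mathbb Z$ times Lebesgue measure on $\mathbb R^d$.

The change of variables from $(Y_i)_{i\in B}$ to $q$ has Jacobian $|\det Z_{\mathbf x}|$. The change from $T$ to $U$ carries the preceding reference measure to $|\det Z_{\mathbf x}|\,\upsilon$ on the unit cube, because $T_0=\sum_iU_i-D\tau$. Summing over the $\binom nD$ choices of $B$ and dividing by the density of $\mathbb Q$ gives
$$R_r=\frac{n!}{m!}\Big(\frac{2\pi\sigma^2}n\Big)^{D/2}e^{n\sigma^2|\lambda|^2/2}\prod_{i=1}^D\frac{f_{x_i}(q(x_i))}{f_{x_i}(Q(x_i))}\;p_r(T^*).\tag{A.8}$$

In Steps 1–3, stochastic orders refer to $\mathbb Q$. Both $u$ and $\lambda$ satisfy the hypotheses of (A.3). We may thus assume that $\|\lambda\|_\infty+\|\delta\|_\infty$ is small. The logarithm of the product in (A.8) is $\sum_i\{\chi(x_i)\delta(x_i)+O(\delta(x_i)^2)\}$. It is $o_p(1)$ by (A.1), (A.2) and (A.4). Also $n!/m!\sim n^D$.

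*Step 2: tilting.* Tilt each observation by $e^{\psi\lambda(X)}/M$, where $M=Ee^{\psi\lambda(X)}$, and tilt $\xi$ in proportion to $e^{\lambda^T\xi}$. Denote tilted quantities by a tilde. Then
$$p_r(T^*)=M^m\exp\{-\lambda^TT^*+|\bar\lambda|^2/(2n^2)\}\,\tilde p_r(T^*).$$
The exponential factor tends to one by (A.4). Let $\tilde f_0$ be the tilted design density, and put
$$g=\tilde f_0\,\tilde E(\psi\mid X=\cdot),\qquad \tilde w=\tilde f_0\,\widetilde{\operatorname{Var}}(\psi\mid X=\cdot).$$

We have $M=\int f_0\{(1-F)e^{\tau\lambda}+Fe^{(\tau-1)\lambda}\}$ with $F=F_y(q(y))$. By (A2), $f_0(F-\tau)=w\delta+\chi\delta^2+O(|\delta|^3)$. Taylor expansion gives
$$M-1=\int\Big\{\frac{\sigma^2}2f_0\lambda^2-w\delta\lambda+\chi_1\lambda^3+\chi_2\lambda^2\delta+\chi_3\lambda\delta^2+O(\lambda^4+\delta^4)\Big\},$$
$$Mg=\sigma^2f_0\lambda-wu+we+O(\lambda^2+\delta^2),\tag{A.9}$$
$$M\tilde w=\sigma^2f_0(1+\varepsilon),\qquad\varepsilon=\chi_4\lambda+\chi_5\delta+O(\lambda^2+\delta^2),$$
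with nonrandom bounded $\chi_j$.

Since $\int weZ=0$, we have $\int w\delta\lambda=\sigma^2|\lambda|^2$. By (A.2) and (A.3),
$$M-1=-\sigma^2|\lambda|^2/2+o_p(1/n)=O_p(D/n).$$
As $D^2/n\to0$, it follows that $m\log M=-n\sigma^2|\lambda|^2/2+o_p(1)$ and $M^D\to1$ in probability.

Next, $\Sigma=(\sigma^2/M)(I+A)$ with $A=\int f_0\varepsilon ZZ^T$. Its operator norm is at most $\|\varepsilon\|_\infty=o_p(1)$. Moreover,
$$\operatorname{tr}A=\int f_0\varepsilon\ell=o_p(1),\qquad\operatorname{tr}A^2\le\int f_0\varepsilon^2\ell=o_p(1).$$
Indeed, the Gaussian linear terms have variance $O(\|\ell\|_2^2/n)$, the term in $e$ is covered by (A.2), and $\int\ell(\lambda^2+\delta^2)\le\|\ell\|_2(\|\lambda\|_4^2+\|\delta\|_4^2)=o_p(1)$. Thus $\det\Sigma=\sigma^{2D}(1+o_p(1))$. Substitution in (A.8) yields
$$R_r=(1+o_p(1))\,(2\pi)^DI_0^{-1}\,\tilde p_r(T^*),\tag{A.10}$$
where the factor $1+o_p(1)$ does not depend on $r$.

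*Step 3: inversion.* With $\phi(v)=\tilde Ee^{\mathrm i\psi v(X)}$,
$$(2\pi)^D\tilde p_r(T^*)=\int_{\mathcal T}\phi(t+r)^m\exp\Big\{-\mathrm it^T(T^*-\tilde E\xi)-\frac{|\bar t|^2}{2n^2}\Big\}dt.\tag{A.11}$$
Given $X$, the variable $\psi$ takes two values at distance one. If its conditional variance is $V$, its conditional characteristic function at $v$ has modulus $\{1-2V(1-\cos v)\}^{1/2}\le1-V(1-\cos v)$. Hence
$$|\phi(v)|\le\exp\Big\{-\int\tilde w(1-\cos v)\Big\},$$
and Lemma 2 applies to the integrand.

Given $(u,\mathbf x,U)$, draw $t\sim\Gamma$ and put $v=t+r$. We have
$$\phi(v)-1=\mathrm i\int gv-\frac12\int(\tilde w+g^2/\tilde f_0)v^2-\mathrm i\int\chi v^3+O(\|v\|_4^4),$$
with $\chi$ independent of $t$. Both $n\|v\|_4^4$ and $n\|g\|_4^4$ are $o_p(1)$. So is $n\int\chi v^3$, by (A.3) applied conditionally and the bound $\int|r|(t^2+r^2)\le\|r\|_2(\|t\|_4^2+\|r\|_4^2)$. Also $n|\phi(v)-1|^2\le Cn(\|g\|_4^4+\|v\|_4^4)$. Therefore
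$$\phi(v)^m=\exp\Big\{\mathrm im\int gv-\frac m2\int\tilde wv^2+o_p(1)\Big\}.$$

Since $\sigma^2\lambda=Ju$, (A.9) gives $|\int gZ|=o_p(n^{-1/2})$. The hypotheses on $r$ give $|\int\tilde wrZ|=o_p(n^{-1/2})$. Together with (A.4), these bounds show that $m\int gt$, $m\int\tilde wrt$ and $t^T(T^*-\tilde E\xi)$ have conditional variances $o_p(1)$. The same hypotheses and (A.9) give
$$m\int gr=n\int wer+o_p(1),\qquad m\int\tilde wr^2=n\sigma^2\int f_0r^2+o_p(1).$$
Thus the integrand in (A.11), multiplied by $e^{H_0(t)}$, is $\theta_n+o_p(1)$.

Apply Lemma 2 to the set of $t$ where this approximation errs by more than a fixed $\epsilon>0$, and note that $\Gamma(\mathcal T)\to1$. By (A.10), $R_r-\theta_n\to0$ in probability. Now $R_0\ge0$ and $E_{\mathbb Q}R_0=P(\mathcal E)\le1$, so $R_0\to1$ in $L^1$ by Scheffé's argument. Since $|R_r|\le R_0$, the convergence of $R_r-\theta_n$ also holds in $L^1$.

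*Step 4: removing the perturbation.* Under $\mathbb D$, the expected squared Frobenius norm of $Z_{\mathbf x}^{-1}$ is at most $CD$. (This is the continuous form of an identity for volume sampling; see Dereziński and Warmuth 2017.) To verify it, change to a $w$-orthonormal basis, which affects norms by bounded factors. Each of the $D^2$ squared cofactors integrates to $(D-1)!\int w$, and the normalizing constant is $D!$.

Replacing $\xi$ by zero changes $U^\xi$ by $(Z_{\mathbf x}^T)^{-1}\xi$. By total variation convergence and $|\xi|=O_p(\sqrt D/n)$, this change is $O_p(D/n)=o_p(1/D)$. Under $\upsilon$, all coordinates lie in $[\epsilon/D,1-\epsilon/D]$ with probability at least $1-2\epsilon$. The unperturbed solution therefore lies in $(0,1)^D$ with probability tending to one. In that case (1) holds and $q_B=\hat q$. ∎

We now treat the three terms in (2).

*The score.* Fix $\mathbf z$ and take $r=\mathbf z^T\mathbf r/(N_ns_n)$. By Lemma 1, it satisfies the hypotheses of Lemma 3. Since $e$ is $w$-orthogonal to $\mathcal P_d$, we have $n\int wer=\mathbf z^T\boldsymbol\mu_n/s_n$. The contribution of the contacts is negligible, because $E_{\mathbb D}\sum_i|r(x_i)|\le C\|r\|_2\|\ell\|_2\to0$. Integrating the conclusion of Lemma 3 gives, through characteristic functions,
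$$(\mathbf S/N_n-\boldsymbol\mu_n)/s_n\xrightarrow{\mathcal L}\mathcal N(\mathbf 0,\boldsymbol\Omega).\tag{A.12}$$
Also $|\boldsymbol\mu_n|\le Cn\eta_d\gamma_n/N_n\le C\sqrt n\,\eta_ds_n$, which is the bound in (c).

*The penalty.* Under $\mathbb D\otimes\upsilon$, the limit of $\iota/D$ shows that $\Psi(\mathbf z)$ has mean $N_n\{\Psi_\infty(\mathbf z)+o(1)\}$. Its variance is $O(N_n)$, by the determinantal variance bound and the pairwise independence of the $U_i$. Lemma 3 transfers this to the sample, so
$$\Psi(\mathbf z)/N_n\to\Psi_\infty(\mathbf z)\quad\text{in probability}.\tag{A.13}$$

*The curvature.* Put $\alpha=N_n/(nh\,w(x))\to0$ and $v_j=\mathbf z^T\mathbf V_j$. Condition on $B$, all design points, the responses in $B$, and the signs of the other residuals. By (1), whether $B$ is the contact set depends on the other responses only through these signs. Those responses are therefore conditionally independent, each restricted to its observed side of $\hat q$.

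Lemma 3, (A.2) and (A.3) give $\|\hat q-Q\|_\infty=o_p(1)$. The conditional mean of $G(\alpha\mathbf z)$ is thus
$$(1+o_p(1))\frac{\alpha^2}2\sum_{j\notin B}K_jv_j^2f_{X_j}(Q(X_j))\Big\{\frac{I(v_j>0,\hat\epsilon_j>0)}{1-\tau}+\frac{I(v_j<0,\hat\epsilon_j<0)}\tau\Big\}.$$
Replace $\hat\epsilon_j$ by $Y_j-Q(X_j)$ and include the contacts. This affects only indices in the window with $|Y_j-Q(X_j)|\le\|\hat q-Q\|_\infty$, of which there are $o_p(nh)$. By the law of large numbers, the conditional mean is $\frac12\alpha N_n\{\mathbf z^T\boldsymbol\Lambda\mathbf z+o_p(1)\}$. The conditional variance is $O_p(nh\alpha^3)=o_p(\alpha^2N_n^2)$. Hence
$$G(\alpha\mathbf z)/(\alpha N_n)\to\tfrac12\mathbf z^T\boldsymbol\Lambda\mathbf z\quad\text{in probability}.\tag{A.14}$$

*Conclusion.* Convex functions that converge pointwise in probability converge uniformly on compact sets in probability (Pollard 1991), so this applies to (A.13) and (A.14). Under the hypotheses of (b), equations (2) and (A.12) show that $\{L(\alpha\mathbf z)-L(\mathbf 0)\}/(\alpha N_n)$ converges in law to the stated objective. That objective is strictly convex and coercive, so the minimizers converge in law.

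By Proposition 1, locking is the event
$$\min_{|\mathbf z|=1}\{\Psi(\mathbf z)-\mathbf z^T\mathbf S\}/N_n>0.$$
This minimum converges in law to $\min_{|\mathbf z|=1}\{\Psi_\infty(\mathbf z)-\mathbf z^T\mathbf W\}$. The limit is positive exactly when $\mathbf W$ is interior to $\mathcal Z$, and zero exactly when $\mathbf W\in\partial\mathcal Z$. A norm of a centered Gaussian vector has no atom at one, so the boundary has probability zero when $\boldsymbol\mu=\mathbf 0$. This proves (b) and (c).

For (a), locking requires the first coordinate of $\mathbf S$ to be $O_p(N_n)$, by (A.13). By (A.12), an asymptotically $\mathcal N(0,2)$ variable must then fall in a deterministic interval of length $O(1/s_n)$, apart from an event of arbitrarily small probability. The probability of this tends to zero. ∎

### A.2 Proof of Theorem 2

We first strengthen the bound on the score.

*Lemma 4.* Assume (A) and $n\eta_d^2=O(\log n)$. Consider at most $n^C$ nonrandom real functions $r$ satisfying, uniformly, $\|r\|_\infty\to0$ and $n\|r\|_2^2\le C\log n$. Then
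$$\max_r\Big|\sum_ia_ir(X_i)\Big|=O_p(\log n).$$

*Proof.* We may take the family to be closed under negation. Uniformly over it, $\int|r|\ell\to0$. The bound on correlation functions gives
$$E_{\mathbb D}\exp\sum_i|r(x_i)|\le\exp\int(e^{|r|}-1)\iota\le C .$$
A union bound and Lemma 3 show that the contacts contribute $O_p(\log n)$.

For the other observations, use $R_{-\mathrm ir}$, which corresponds to the weight $\exp\sum_{j\notin B}\psi_jr(X_j)$. Put $M_r=\tilde Ee^{\psi r(X)}$. Then $\log M_r=\int gr+O(\|r\|_2^2)$.

By (A.9), $nM\int gr$ is the sum of three terms. The first is Gaussian with variance $O(\log n)$. The second is $n\int wer=O(\log n)$. The remainder is uniformly $o_p(\sqrt{\log n})$. Hence $\max_rn|\log M_r|=O_p(\log n)$ under $\mathbb Q$.

Now $\tilde p_{-\mathrm ir}$ is $M_r^m$ times the density of $T$ after a further tilt by $e^{\psi r(X)}/M_r$. This tilt multiplies $\tilde w$ by $e^{O(|r|)}/M_r$. It therefore changes $\log\det\Sigma$ by
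$$O\Big(\int|r|\ell+D|\log M_r|\Big)=o_p(1),$$
uniformly in $r$. Fourier inversion and Lemma 2, with zero shift, bound the new density by $C(2\pi)^{-D}I_0$. By (A.10), $\max_rR_{-\mathrm ir}\le\exp O_p(\log n)$.

Given $\epsilon>0$, choose $C_1$ and a set $A$ with $\mathbb Q(A)\ge1-\epsilon$ on which every $R_{-\mathrm ir}$ is at most $n^{C_1}$. Then
$$P\Big(\sum_{j\notin B}\psi_jr(X_j)>C_2\log n,\ \mathcal E,\ \Xi\in A\Big)\le n^{C_1-C_2}.$$
Taking $C_2$ large, a union bound and Lemma 3 complete the proof. ∎

Apply Lemma 4 to the coordinates of $\sqrt{\log n/n}\;\mathbf r/\gamma_n$, with $x$ ranging over a grid of mesh $n^{-3}$ in $\mathcal I$. Its hypotheses hold by Lemma 1. Since $\nu\ge1$, the score is Lipschitz in $x$ with constant $Cn/h$. Consequently
$$\sup_{x\in\mathcal I}|\mathbf S|=O_p(\sqrt{n\log n}\,\gamma_n)+o(1)=o_p(dh),\tag{A.15}$$
where the last step is the growth condition of Theorem 2.

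It remains to bound the penalty from below. Cover a fixed compact neighborhood of $\mathcal I$ in $(-1,1)$ by consecutive intervals of length $h/(4p+8)$. Under $\mathbb D$, the number of points in each interval is a sum of independent Bernoulli variables with mean at least $cdh$. Under $\upsilon$, the marks other than the last are iid uniform. By Chernoff's inequality, each interval contains at least $cdh$ points with marks in $[1/3,2/3]$, except with probability at most $Ce^{-cdh}$.

The growth condition gives $(dh)^{2\nu+2}\ge n/d\ge\sqrt n$ for large $n$. A union bound over the $O(1/h)$ intervals therefore applies. By Lemma 3, with probability tending to one, every interval contains at least $cdh$ contacts with $U_i\in[1/4,3/4]$.

For each $x\in\mathcal I$, the set $[x-h/2,x+h/2]$ contains $p+1$ of these intervals that are pairwise separated by at least $h/(4p+8)$. Choose one such contact from each. Lagrange interpolation gives $\sum|\mathbf z^T\mathbf V_i|\ge c|\mathbf z|$ over the chosen contacts, and their kernel weights are bounded below. There are at least $cdh$ disjoint choices. Hence, with probability tending to one,
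$$\Psi(\mathbf z)\ge c\,dh\,|\mathbf z|\qquad\text{for all }\mathbf z\text{ and all }x\in\mathcal I .$$
Together with (A.15) and Proposition 1, this proves Theorem 2. ∎
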